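\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title[A Counting Proof of the SAA Feasibility Bound]{A Counting Proof of the Feasibility Bound for Sample Average Approximation Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Without relatively complete recourse, a sample average approximation (SAA) solution may be infeasible for scenarios outside the sample. When the domain is an intersection of $m$ chains, Liu bounded the probability of a low degree of feasibility by the first $m$ terms of a binomial distribution. We give a short proof of this theorem in its full generality. The proof counts the bad subsets of a finite population by means of a list of yes-or-no questions, and then applies the law of large numbers. It evaluates no integrals or moments, and the same argument covers distributions with and without ties.
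\end{abstract}

\maketitle

\section{Introduction}\label{sec:intr}

Let $\xi$ be a random vector with distribution $\bbP$ on a set $\Xi$, and let $f_\xi : \bbR^n\to \bbR\cup\{+\infty\}$ be the cost in scenario $\xi$. Given an independent and identically distributed (i.i.d.) sample $\xi^{[N]} = (\xi^1,\ldots,\xi^N)$, the sample average approximation (SAA) method replaces the stochastic program
\[ \inf_{x\in\mathcal{X}} \bbE[f_\xi(x)] \qquad\text{by}\qquad \inf_{x\in\mathcal{X}} \frac1N\sum_{i=1}^N f_{\xi^i}(x). \]
By an SAA solution we mean any point $x^* = x^*(\xi^{[N]})\in\mathcal{X}$ at which the second objective is finite. Such a point may still have infinite cost in scenarios that were not sampled. The following quantities, introduced by Liu \cite{L20}, measure how often it does not.

\begin{definition}[Degree of Feasibility]
The degrees of feasibility of $x^*$ and of the SAA domain are, respectively,
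\begin{align*}
d(x^*) &:= \bbP\{\xi : x^*\in\dom f_\xi\},\\
D(\xi^{[N]}) &:= \bbP\{\xi : \cap_{i=1}^N \dom f_{\xi^i}\subseteq \dom f_\xi\}.
\end{align*}
As in \cite{L20}, both are taken to be well-defined random variables.
\end{definition}

The main theorem of \cite{L20} gives a sharp binomial bound on the lower tails of $d$ and $D$ when the domain is chain-constrained. Its proof splits the bad event into $m$ parts, computes their probabilities by iterated integration in an atomless space, and removes ties by randomization. Feasibility bounds for other classes of problems are given in \cite{CL,LL}; on chain-constrained domains, the Vapnik--Chervonenkis approach of \cite{LL} loses logarithmic factors.

The probabilistic core of the theorem (Theorem \ref{thm:real} below) can also be reached by two other known routes. One is the theory of statistically equivalent blocks of Wald \cite{W43} and Tukey \cite{T47}, which finds the joint law of the masses cut off by successive sample extremes; discontinuous distributions take a further argument \cite{T48,K56}. The other is the moment method of Campi and Garatti \cite{CG08}, whose simplest form known to us is due to Calafiore \cite[Section 4]{C26a}. There one makes the set of decisive sample points unique, pads it to a fixed size using auxiliary random marks, computes all moments of the violation probability, identifies a beta law by the Hausdorff moment theorem, and converts its tail into a binomial sum. A later theorem of Calafiore \cite[Theorem 1]{C26b} allows ties and covers all LP-type problems, but applied directly here it gives $m+1$ binomial terms instead of $m$.

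These proofs of the sharp bound all pass through an exact computation for an auxiliary problem without ties. We prove the inequality directly, by a one-paragraph count (Lemma \ref{lem:count}) followed by a limit. The ingredients have precedents. Visiting the orders in turn and spending one sample point on each is Wald's idea, and it is also used in \cite{L20}. Encoding a set by the outcome of a deterministic scan is a standard combinatorial device; see, e.g., \cite{KW82}. The passage from a finite population to an i.i.d.\ sample is used in \cite{C26b}. Hypergeometric formulas of the kind we obtain are known for block frequencies of continuous data \cite[pp.~442--443]{W62} and for regular LP-type problems \cite{GW01}. Our contribution is the proof that combines these ideas, not the bound itself.

Section \ref{sec:ccd} states the theorem, and section \ref{sec:count} proves the bound. Appendix \ref{sec:meas} checks that functional constraints satisfy all the technical assumptions of \cite{L20}. Beyond basic measure theory, we use only the strong law of large numbers.

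We write $[m] := \{1,\ldots,m\}$, $\dom f := \{x : f(x)<+\infty\}$ and $(a)_k := a(a-1)\cdots(a-k+1)$, with $(a)_0 = 0^0 = 1$. An \emph{order} is a reflexive and transitive relation $\le$ under which any two points are comparable. Ties are allowed, and $u<v$ means that $v\le u$ fails. For $1\le m\le N$ and $\alpha\in[0,1]$, we put
\[ B_{N,m}(\alpha) := \sum_{k=0}^{m-1}\binom{N}{k}\alpha^k(1-\alpha)^{N-k}. \]

\section{Chain-constrained domain}\label{sec:ccd}

We begin by recalling the setting of \cite{L20}.

\begin{definition}[Chain-constrained Domain]
The family $\{f_\xi\}$ has chain-constrained domain of order $m$ if $\dom f_\xi = \cap_{k=1}^m U_k^\xi$ for all $\xi\in\Xi$, where for each $k$ any two of the sets $U_k^\xi$ are nested. The chains are induced by functional constraints if
\[ U_k^\xi = \{x : c_k(x)\le \ell_k(\xi)\} \]
for some functions $c_k$ and random variables $\ell_k$.
\end{definition}

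The $k$th chain defines an order on $\Xi$, namely $u\le_k v$ if $U_k^u\subseteq U_k^v$. For arbitrary chains, some compatibility between these orders and the measure is needed.

\begin{definition}
An order $\le$ on a probability space $(X,\mathcal{A},\bbP)$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] the sets $\{v : v\le u\}$ and $\{v : v\ge u\}$ are measurable for every $u$;
\item[(R2)] the function $S(u) := \bbP\{v : v\ge u\}$ has measurable level sets $\{S=\beta\}$;
\item[(R3)] every measurable set $Y$ with $\bbP(Y)>0$ contains points $v,v'$ such that $\bbP\{w\in Y : v\le w\le v'\}>0$.
\end{enumerate}
The \emph{lexicographic extension} of an order $\le$ is the order on $\fX := X\times[0,1]$ in which $(u,s)\le(v,t)$ if $u<v$, or if $u$ and $v$ are tied and $s\le t$. The space $\fX$ carries the product $\bbP_\lambda$ of $\bbP$ and Lebesgue measure.
\end{definition}

The space $\fX$ appears in this paper only because the hypotheses of \cite{L20} are phrased on it.

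\subsection{Exponential rate of convergence}
Consider
\begin{equation}\label{eq:frakD}
\fD(\xi^{[N]}) := \bbP\{\xi : \cap_{i=1}^N U_k^{\xi^i}\subseteq U_k^\xi \text{ for all } k\in[m]\}.
\end{equation}
Intersecting these $m$ inclusions gives $\cap_i \dom f_{\xi^i}\subseteq\dom f_\xi$, which in turn gives $x^*\in\dom f_\xi$. Hence
\begin{equation}\label{eq:dDD}
d(x^*)\ge D(\xi^{[N]})\ge \fD(\xi^{[N]}).
\end{equation}

\begin{assumption}\label{as}
The orders $\le_1,\ldots,\le_m$ satisfy (R1), their lexicographic extensions are regular, and $\fD$ is a random variable.
\end{assumption}

These are the hypotheses of \cite[Theorem A.5]{L20}, less two measurability conditions that we do not need. The two conditions are recalled in Appendix \ref{sec:meas}.

\begin{theorem}[{Liu \cite[Theorem 2.7]{L20}}]\label{thm:main}
Let $\{f_\xi\}$ have chain-constrained domain of order $m\le N$, and let Assumption \ref{as} hold. Then for every $\alpha\in[0,1]$,
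\[ \bbP^N\{d(x^*)<1-\alpha\}\le \bbP^N\{D<1-\alpha\}\le \bbP^N\{\fD<1-\alpha\}\le B_{N,m}(\alpha). \]
Chains induced by functional constraints always satisfy Assumption \ref{as}, as well as the two omitted conditions.
\end{theorem}

\section{Counting on chains}\label{sec:count}

Throughout this section, $1\le m\le N$ and $\alpha\in[0,1]$ are fixed.

\subsection{The finite case}
Let $z^1,\ldots,z^M\in\bbR^m$ be arbitrary points, not necessarily distinct, where $M\ge N$. We say that a non-empty set $I\subseteq[M]$ \emph{misses} the index $j\in[M]$ if
\[ z_k^j<\min_{i\in I} z_k^i \quad\text{for some } k\in[m]. \]

\begin{lemma}\label{lem:count}
For each integer $0\le a\le M$, the number of $N$-element sets $I\subseteq[M]$ that miss more than $a$ indices is at most
\[ \sum_{k=0}^{m-1}\binom{a}{k}\binom{M-a}{N-k}. \]
\end{lemma}

\begin{proof}
We examine $I$ by asking questions of the form ``is $i\in I$?'', according to the following rule.
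\begin{quote}
If the answer so far has been yes exactly $k-1$ times, ask about the unasked index $i$ with the smallest $z_k^i$ (the least such $i$, if there are several). Stop after $m$ yeses or $a$ questions, whichever comes first.
\end{quote}
If $I$ misses $j$ through coordinate $k$, then the $k$th yes cannot occur while $j$ is unasked, because the rule prefers $j$ to every member of $I$. So a run with $m$ yeses has asked about every missed index, and there are then at most $a$ of these. A set that misses more than $a$ indices therefore produces $a$ answers, of which some number $k<m$ are yes. The answers determine the questions. Hence such a set is specified by the positions of the $k$ yeses among the $a$ answers, together with its $N-k$ members among the $M-a$ unasked indices.
\end{proof}

\subsection{The real-valued case}
Let $\ell_1,\ldots,\ell_m$ be random variables on a probability space $(X,\mathcal{A},\bbP)$. For $\bu=(u_1,\ldots,u_N)\in X^N$, we define
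\[ \fD_r(\bu) := \bbP\Big\{v : \ell_k(v)\ge \min_{i\in[N]}\ell_k(u_i)\text{ for all } k\in[m]\Big\}. \]
This function is measurable by Tonelli's theorem.

\begin{theorem}\label{thm:real}
For any random variables $\ell_1,\ldots,\ell_m$,
\[ \bbP^N\{\fD_r<1-\alpha\}\le B_{N,m}(\alpha). \]
\end{theorem}

\begin{proof}
Extend the sample $\bu$ to an infinite i.i.d.\ sequence $u_1,u_2,\ldots$, and put $z^j_k := \ell_k(u_j)$. Let $V_M$ be the number of indices in $[M]$ missed by $[N]$, and let $a := \lfloor\alpha M\rfloor$. By symmetry, all $N$-element subsets of $[M]$ are equally likely to miss more than $a$ indices. Taking expectations in Lemma \ref{lem:count} thus gives
\[ \Pr\{V_M>\alpha M\}\le \sum_{k=0}^{m-1}\frac{\binom{a}{k}\binom{M-a}{N-k}}{\binom{M}{N}}
= \sum_{k=0}^{m-1}\binom{N}{k}\frac{(a)_k\,(M-a)_{N-k}}{(M)_N}, \]
and the right side tends to $B_{N,m}(\alpha)$ as $M\to\infty$.

For fixed $\bu$, the indices $j>N$ are missed independently, each with probability $1-\fD_r(\bu)$. By the strong law of large numbers, $V_M/M\to 1-\fD_r$ almost surely. So almost everywhere on $\{\fD_r<1-\alpha\}$ we have $V_M>\alpha M$ for all large $M$, and Fatou's lemma yields
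\[ \bbP^N\{\fD_r<1-\alpha\}\le\liminf_{M\to\infty}\Pr\{V_M>\alpha M\}\le B_{N,m}(\alpha). \qedhere \]
\end{proof}

\begin{remark}
For functional constraints, $\ell_k(\xi)\ge\min_i\ell_k(\xi^i)$ implies $\cap_i U_k^{\xi^i}\subseteq U_k^\xi$. Thus $\fD\ge\fD_r$, and in this case the bound of Theorem \ref{thm:main} is already proved.
\end{remark}

\subsection{The general case}
A regular order can be replaced by a random variable, up to null sets.

\begin{lemma}\label{lem:score}
Let $\le$ be a regular order, and let $\ell := -S$. Then $\ell$ is a random variable, and for every $u\in X$ the set $Y_u := \{v : v<u,\ \ell(v)\ge\ell(u)\}$ is null.
\end{lemma}

\begin{proof}
Since $\ell$ is nondecreasing, $\{\ell\le\ell(u)\} = \{v : v\le u\}\cup\{\ell=\ell(u)\}$, which is measurable by (R1) and (R2). Each set $\{\ell\le t\}$ is a countable union of such sets, because $\ell(X)\cap(-\infty,t]$ has a countable cofinal subset. Hence $\ell$ and $Y_u$ are measurable. For $v,v'\in Y_u$,
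\[ \bbP\{w : v\le w\le v'\}\le\bbP\{w : v\le w<u\} = \ell(u)-\ell(v)\le 0, \]
so $\bbP(Y_u)=0$ by (R3).
\end{proof}

Now let $\le_1,\ldots,\le_m$ be orders on $X$ that satisfy (R1), and define
\begin{equation}\label{eq:absD}
\fD(\bu) := \bbP\{v : \text{for each } k\in[m] \text{ there is } i\in[N] \text{ with } v\ge_k u_i\}.
\end{equation}

\begin{theorem}\label{thm:gen}
If the orders are regular, or if Assumption \ref{as} holds, then
\[ \bbP^N\{\fD<1-\alpha\}\le B_{N,m}(\alpha). \]
\end{theorem}

\begin{proof}
Suppose the orders are regular, and take $\ell_k$ from Lemma \ref{lem:score}. For every $u$, the sets $\{v : v\ge_k u\}$ and $\{v : \ell_k(v)\ge\ell_k(u)\}$ differ by a null set. Hence $\fD=\fD_r$ everywhere, and Theorem \ref{thm:real} applies.

Under Assumption \ref{as}, the case just proved gives the bound for the function $\fD_\lambda$ defined by \eqref{eq:absD} on $\fX^N$. Since $(v,t)\ge_k(u,s)$ implies $v\ge_k u$, we have $\fD_\lambda(\bu,\mathbf{s})\le\fD(\bu)$ for all $\mathbf{s}\in[0,1]^N$, so the bound passes to $\fD$.
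\end{proof}

\subsection{Application to SAA solutions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $X=\Xi$ with the orders defined by the chains. The intersection of finitely many nested sets is one of them, so \eqref{eq:frakD} and \eqref{eq:absD} define the same function. The inequalities now follow from \eqref{eq:dDD} and Theorem \ref{thm:gen}. For functional constraints, $\ell_k(u)\le\ell_k(v)$ implies $u\le_k v$, so the last assertion follows from Lemma \ref{lem:meas}.
\end{proof}

\section{Conclusions}
The binomial bound for chain-constrained domains is the limit of a count that holds in every finite population. A sample that misses more than an $\alpha$-fraction of the population answers yes fewer than $m$ times while that fraction is being examined. The $k$th term of the bound corresponds to the samples that answer yes exactly $k$ times. Ties affect only the sequence of the questions, and regularity serves only to represent each chain by a random variable.

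\appendix
\section{Measurability on Chains}\label{sec:meas}

We first recall the two conditions of \cite[Theorem A.5]{L20} that were left out of Assumption \ref{as}. For $\mathbf{w}\in\fX^N$, let $\tilde w_1$ be a $\le_1$-least entry, let $\tilde w_2$ be a $\le_2$-least entry among the others, and so on up to $\tilde w_m$. The conditions ask that, for each $k\in[m]$, the function and the set
\begin{equation}\label{eq:extra}
\mathbf{w}\mapsto\bbP_\lambda\{w : w<_j\tilde w_j\text{ for some } j\in[k]\},\qquad
\{\mathbf{w} : w_j =_j \tilde w_j \text{ for all } j\in[k]\}
\end{equation}
be measurable for the completed product measure. Here $=_j$ denotes a tie in $\le_j$.

\begin{lemma}\label{lem:meas}
Let $\le_1,\ldots,\le_m$ be orders on $X$, and suppose there are random variables $\ell_k$ such that $\ell_k(u)\le\ell_k(v)$ implies $u\le_k v$. Then Assumption \ref{as} holds, and the functions and sets in \eqref{eq:extra} are measurable.
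\end{lemma}

\begin{proof}
Fix $k$. For each equivalence class $C$ of $=_k$, let $J_C$ be the convex hull of $\ell_k(C)$. Since $u<_k v$ forces $\ell_k(u)<\ell_k(v)$, the intervals $J_C$ are pairwise disjoint. Thus each $C=\ell_k^{-1}(J_C)$ is measurable, and only countably many $J_C$ contain more than one point. It follows that
\[ \{(u,v) : u\le_k v\} = \{(u,v) : \ell_k(u)\le\ell_k(v)\}\cup\bigcup_{C : |J_C|>1} C\times C \]
belongs to $\mathcal{A}\otimes\mathcal{A}$. The lexicographic extension is then a measurable subset of $\fX\times\fX$ as well.

Taking sections gives (R1) on $X$ and on $\fX$. Tonelli's theorem gives (R2) and the measurability of $\fD$. Outside the null set where two entries of $\mathbf{w}$ have the same $[0,1]$-coordinate, each $\tilde w_j$ is uniquely determined by finitely many comparisons, and so depends measurably on $\mathbf{w}$. Together with Tonelli's theorem, this settles \eqref{eq:extra}.

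For (R3), let $Y\subseteq\fX$ have positive measure. The six coordinate permutations of $T := \{(v,w,v')\in Y^3 : v\le_k w\le_k v'\}$ cover $Y^3$, so $T$ has positive measure. Hence some $(v,v')$-section of $T$ has positive measure.
\end{proof}

\begin{thebibliography}{99}

\bibitem{C26a} G.~C. Calafiore, \emph{Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification}, arXiv:2609.01355, 2026.

\bibitem{C26b} G.~C. Calafiore, \emph{Foundations and limits of risk guarantees for scenario decisions}, arXiv:2612.34351, 2026.

\bibitem{CG08} M.~C. Campi and S.~Garatti, \emph{The exact feasibility of randomized solutions of uncertain convex programs}, SIAM J. Optim. \textbf{19} (2008), 1211--1230.

\bibitem{CL} R.~Chen and J.~Luedtke, \emph{On sample average approximation for two-stage stochastic programs without relatively complete recourse}, arXiv:1912.13078.

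\bibitem{GW01} B.~G\"artner and E.~Welzl, \emph{A simple sampling lemma: analysis and applications in geometric optimization}, Discrete Comput. Geom. \textbf{25} (2001), 569--590.

\bibitem{K56} J.~H.~B. Kemperman, \emph{Generalized tolerance limits}, Ann. Math. Statist. \textbf{27} (1956), 180--186.

\bibitem{KW82} D.~J. Kleitman and K.~J. Winston, \emph{On the number of graphs without 4-cycles}, Discrete Math. \textbf{41} (1982), 167--172.

\bibitem{LL} H.~Lam and F.~Li, \emph{General feasibility bounds for sample average approximation via Vapnik--Chervonenkis dimension}, arXiv:2103.01324.

\bibitem{L20} R.~P. Liu, \emph{On feasibility of sample average approximation solutions}, arXiv:1904.00137, version dated January 6, 2020.

\bibitem{T47} J.~W. Tukey, \emph{Non-parametric estimation II. Statistically equivalent blocks and tolerance regions---the continuous case}, Ann. Math. Statist. \textbf{18} (1947), 529--539.

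\bibitem{T48} J.~W. Tukey, \emph{Nonparametric estimation, III. Statistically equivalent blocks and multivariate tolerance regions---the discontinuous case}, Ann. Math. Statist. \textbf{19} (1948), 30--39.

\bibitem{W43} A.~Wald, \emph{An extension of Wilks' method for setting tolerance limits}, Ann. Math. Statist. \textbf{14} (1943), 45--55.

\bibitem{W62} S.~S. Wilks, \emph{Mathematical Statistics}, Wiley, New York, 1962.

\end{thebibliography}

\end{document}
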